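# Skew k-submodular sums of bounded arity: hardness for k ≥ 3 under the randomized exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of cost functions of bounded arity can be minimized by linear programming if its terms share a binary symmetric fractional polymorphism. We ask whether it is enough for the *sum* to have this property. It is enough for the tractable classes on three values found by Huber, Krokhin, and Powell (with rational skew). We prove that it is not enough on four values, assuming the randomized exponential time hypothesis.

Under this hypothesis, for every $k\ge3$ and every rational skew, there is a constant $r$ such that skew $k$-submodular functions, given explicitly as sums of terms of arity at most $r$, cannot be minimized in polynomial time. This includes ordinary $k$-submodular functions. For each $c$, a larger $r$ also excludes time $2^{O((\log N)^c)}$ on inputs of length $N$. We obtain conditional dichotomies for skew $k$-submodularity and for strong tree-submodularity. We also prove, unconditionally, that linear programming minimizes every skew $k$-submodular sum of binary terms.

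**Key words.** valued constraint satisfaction, fractional polymorphism, $k$-submodularity, skew bisubmodularity, low-degree test

## 1. Introduction

Is a discrete function easy to minimize because it is convex, or because it is presented as a sum of convex pieces? The question arises between the two models that Huber, Krokhin, and Powell [12] describe in their study of skew bisubmodularity. In one model a function is given by a value oracle. In the other it is written out as a sum of terms of small arity.

The theory of the valued constraint satisfaction problem (VCSP) treats the second model by restricting the individual terms. If all terms satisfy one submodularity-like inequality, called a binary symmetric fractional polymorphism, then a linear program finds the minimum [15]. This accounts for all tractable finite-valued languages, unless P = NP [21].

Such an inequality passes from the terms to their sum, but not back. For submodular set functions the distinction is harmless, since an oracle algorithm does not care how a function is written. The same is true on three values. The tractable core languages there are submodular on a chain or skew bisubmodular [12], and both kinds have oracle algorithms (for rational skew) [7, 11, 19]. It is therefore natural to expect that an explicit sum is easy to minimize whenever it has a binary symmetric fractional polymorphism. We show that this expectation fails as soon as a fourth value is present, assuming the randomized exponential time hypothesis (rETH).

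**Related work.** Problem 1 of [12] asks which fractional polymorphisms guarantee efficient minimization in the oracle model, and names $k$-submodularity as a test case. Huber and Kolmogorov [10] ask for a polynomial or pseudo-polynomial algorithm for that class. Kolmogorov [14] gives an algorithm for strongly tree-submodular functions on binary trees and leaves other trees open. A recent preprint [23] gives an algorithm for modular lattices. Hirai [9] places many of these classes in a common framework.

The closest work in method is that of Dobzinski and Vondrák [6]. They turn oracle lower bounds for submodular maximization into computational ones by hiding a unique satisfying assignment in a list-decodable code. Evaluating their functions requires a decoding algorithm that reads the whole argument. Our functions must instead be sums of terms that each read a constant number of variables. Functions of the agreement with a hidden labelling also occur in an oracle lower bound for $k$-submodular maximization [5]. We borrow tools from probabilistically checkable proofs [2, 3, 18, 20], and credit them where they are used.

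**Contributions.** Theorem 5 classifies two families, skew $k$-submodular functions and strongly tree-submodular functions, when the inequality is promised only for the sum. Under rETH, the problem is polynomial for every fixed arity exactly when $k\le2$, or when the tree is binary. The hardness half is new. It implies conditional negative answers to the questions of [10, 14], and it holds even when the algorithm sees a complete description of the function by terms of constant arity.

The hard instances for skew $k$-submodularity use a fixed finite language and unit weights. They are also hard to approximate within a small constant times the number of terms. Theorem 7 shows that no such hardness arises from binary terms. Our arity is a very large constant, and we do not prove NP-hardness.

## 2. Preliminaries

### 2.1. Sums and fractional polymorphisms

Let $D$ be a finite set. A *language* is a set of functions $D^r\to\mathbb Q$ of various arities. An instance over a language is a sum of its functions applied to tuples of variables. A variable may be repeated within a tuple.

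A probability distribution $\mu$ on binary operations on $D$ is a *fractional polymorphism* of $f:D^V\to\mathbb Q$ if
$$2\,\mathbb E_{F\sim\mu}f(F(x,y))\le f(x)+f(y)\qquad\text{for all }x,y\in D^V,$$
where $F$ acts coordinatewise. It is *symmetric* if every operation in its support is commutative.

**Definition 1.** An input to $\mathrm{Min}(\mu,r)$ is a sum $f$ of terms of arity at most $r$, each given by its table. It is promised that $\mu$ is a fractional polymorphism of $f$. The task is to compute $\min f$. The length of the input is denoted by $N$.

**Example 1 (skew $k$-submodularity).** Let $D=\{0,1,\dots,k\}$. Fix positive integers $\alpha_1,\dots,\alpha_k$, and put $\alpha_0=0$. Two labels *conflict* if they are distinct and nonzero. Let $a\wedge b=a$ if $a=b$, and $a\wedge b=0$ otherwise.

For $0<t<1$, define a commutative operation $\vee_t$ by $a\vee_t a=a\vee_t0=a$ and, for conflicting $a,b$ with $\alpha_a\ge\alpha_b$,
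$$a\vee_t b=\begin{cases}a&\text{if }t<1-\alpha_b/\alpha_a,\\0&\text{otherwise.}\end{cases}$$
Call $f$ *$\alpha$-submodular* if, for all $x,y$,
$$f(x\wedge y)+\int_0^1f(x\vee_t y)\,dt\le f(x)+f(y).\tag{1}$$
This defines a symmetric fractional polymorphism $\mu_\alpha$. For $k=2$ and $\alpha_1\ge\alpha_2$ it is the $(\alpha_2/\alpha_1)$-bisubmodularity of [12]. When all the $\alpha_a$ are equal, it is $k$-submodularity [10].

**Example 2 (strong tree-submodularity [14]).** Let $D$ be the vertex set of a rooted tree $H$. For a path of length $l$ from $a$ to $b$, take its vertices at positions $\lfloor l/2\rfloor$ and $\lceil l/2\rceil$. Call the one nearer the root $a\sqcap b$ and the other $a\sqcup b$. Let $\mu_H$ be uniform on $\{\sqcap,\sqcup\}$. A star rooted at its centre gives $k$-submodularity.

### 2.2. Algorithms and hardness

**Theorem 1 (see [15]).** *If all functions in a finite language share a binary symmetric fractional polymorphism, then the basic linear programming relaxation gives the minimum of every instance.*

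**Theorem 2 (see [7, 11, 14, 19]).** *Functions with the fractional polymorphism $\mu_\alpha$, where $k\le2$, can be minimized in polynomial time in the value-oracle model. The same holds for $\mu_H$ if every vertex of $H$ has at most two children.*

The hypothesis rETH is the randomized version of that in [13]. It says that no bounded-error randomized algorithm solves 3SAT on $n$ variables in time $2^{o(n)}$. Our circuits consist of inputs and binary NAND gates, and the size counts both.

**Theorem 3 (see [22]).** *A randomized polynomial-time algorithm maps a 3CNF formula on $n$ variables to a circuit of size $O(n^3)$ with the following properties. If the formula is unsatisfiable, so is the circuit. Otherwise, the circuit has exactly one satisfying assignment with probability $\Omega(1/n)$.*

### 2.3. Polynomials

Let $\mathbb F=\mathbb F_p$ with $p$ prime. Degree means total degree. By the Schwartz–Zippel lemma, distinct polynomials of degree at most $d$ agree on at most a fraction $d/p$ of all points.

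For $g:\mathbb F^M\to\mathbb F$, say that $g$ *fails* at the pair $(y,y')$ if
$$\sum_{i=0}^{d+1}(-1)^i\binom{d+1}{i}g(y+iy')\ne0.$$
A polynomial of degree at most $d$ never fails.

**Theorem 4 (see [18] and [8, Chapter 3]).** *Let $p>2d$. If $g$ fails on a fraction $\rho<1/(2(d+2)^2)$ of all pairs, then it differs from some polynomial of degree at most $d$ on at most a fraction $2\rho$ of all points.*

## 3. Results

### 3.1. A local characterization

An *orthant* of $D^V$ is a set $\prod_i\{0,a_i\}$ with every $a_i\ne0$. Write $x[i\leftarrow a]$ for $x$ with coordinate $i$ set to $a$, and put
$$\Delta_{i,a}f(x)=f(x[i\leftarrow a])-f(x[i\leftarrow0]).$$
The next statement is a version of the characterizations in [1, 7, 10, 12]. We include a proof.

**Proposition 1.** *A function $f$ is $\alpha$-submodular if and only if*

1. *$f$ is submodular in every orthant, and*
2. *$\Delta_{i,a}f(x)/\alpha_a+\Delta_{i,b}f(x)/\alpha_b\ge0$ for all $x$, $i$, and conflicting $a,b$.*

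*This also holds on any product of subsets of $D$ that contain $0$.*

*Proof.* Condition 1 is (1) for pairs in a common orthant. Condition 2 is (1) for pairs that conflict in one coordinate and agree elsewhere.

Conversely, fix $x,y$. Restrict coordinate $i$ to $\{0,x_i,y_i\}$, discarding it if this set is $\{0\}$. Place the label $0$ at the origin of the real line. Place each nonzero label $a$ at distance $\alpha_a$ from the origin, with conflicting labels on opposite sides. The labellings then span a box.

For a point $v$ of the box and $0<\tau<1$, define a labelling $v^\tau$ as follows. If $a$ is the label on the side of $v_i$ and $|v_i|>\tau\alpha_a$, then $v^\tau_i=a$. Otherwise $v^\tau_i=0$. The function
$$\hat f(v)=\int_0^1f(v^\tau)\,d\tau$$
is continuous and extends $f$. On each orthant it is a rescaled Lovász extension, so it is convex there by condition 1 [16].

Consider an interior point whose only zero coordinate is $i$. Let $z$ be the labelling given by the signs of its coordinates. Near this point,
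$$\hat f(v)=\hat f(v[i\leftarrow0])+|v_i|\,\Delta_{i,a}f(z)/\alpha_a,$$
where $a$ is the label on the side of $v_i$. The first summand is locally convex by condition 1, and the second is convex by condition 2.

Thus $\hat f$ is convex on every interior segment that has no point with two zero coordinates. Such segments are dense, so $\hat f$ is convex. For $v=(x+y)/2$, we have $v^\tau=x\wedge y$ when $\tau>1/2$, and $v^{t/2}=x\vee_t y$ when $0<t<1$. Convexity at $v$ is therefore (1). ∎

### 3.2. A dichotomy theorem

Our main result is the following.

**Theorem 5.** *Assume rETH, and let $\mu$ be $\mu_\alpha$ or $\mu_H$.*

(i) *If $k\le2$, respectively if every vertex of $H$ has at most two children, then $\mathrm{Min}(\mu,r)$ is solvable in polynomial time for every $r$.*

(ii) *Otherwise, for every $c\ge1$ there is an $r$ such that no bounded-error randomized algorithm solves $\mathrm{Min}(\mu,r)$ in time $2^{O((\log N)^c)}$. In particular, for some $r$ there is no polynomial-time algorithm.*

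Part (i) follows from Theorem 2. Part (ii) rests on an unconditional reduction, which we prove in section 3.3.

**Theorem 6.** *Fix $k\ge3$, $\alpha$, and $\varepsilon>0$. There are a finite integer-valued language $\Gamma$, a constant $\gamma>0$, and a deterministic algorithm with the following properties. Given a circuit of size $n$, the algorithm runs in time $2^{O(n^\varepsilon)}$ and outputs a sum $f$ of $q\ge1$ terms from $\Gamma$ such that:*

(a) *if the circuit has at most one satisfying assignment, then $f$ is $\alpha$-submodular;*

(b) *if the circuit is unsatisfiable, then $\min f=0$;*

(c) *if the circuit is satisfiable, then $\min f\le-\gamma q$.*

*Proof of Theorem 5(ii).* First let $\mu=\mu_\alpha$. Take $\varepsilon=1/(4c)$, and let $r$ be the largest arity in $\Gamma$. Suppose that an algorithm as in (ii) exists.

Given a 3CNF formula on $n$ variables, apply Theorem 3 and then Theorem 6. The resulting sum has $\log N=O(n^{3/(4c)})$. Run the algorithm with a clock, reducing its error to $1/n^2$ by repetition. Repeat the whole experiment $O(n)$ times, and accept if a negative minimum is ever reported.

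For an unsatisfiable formula, every sum meets the promise and has minimum zero. For a satisfiable formula, with probability at least $9/10$ some sum meets the promise and has negative minimum. This solves 3SAT in time $2^{O(n^{3/4})}$, contrary to rETH.

Now let $\mu=\mu_H$. Give a vertex and three of its children the names $0,1,2,3$, and let $S$ be the set of these four vertices. Define $\rho:D\to S$ by sending the subtree rooted at $a\in\{1,2,3\}$ to $a$, and all other vertices to $0$. Let $\psi(a)$ be the squared distance from $a$ to $S$. Given a $3$-submodular sum $f$ on $S^V$, put
$$f'(x)=f(\rho(x))+K\sum_i\psi(x_i),$$
where $K\ge4\max|f|$ is computed from the tables. Then $\min f'=\min f$, and the arity does not increase.

The second differences of $\psi$ along any path are nonnegative integers. They are positive at every interior vertex that has a neighbour on the path outside $S$. Hence
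$$\psi(a)+\psi(b)-\psi(a\sqcap b)-\psi(a\sqcup b)$$
is nonnegative. It is at least $1$ unless $a,b$ are equal, adjacent, or both in $S$.

In those three cases, $\rho$ commutes with $\sqcap$ and $\sqcup$ on $(a,b)$. If every coordinate of a pair $x,y$ is of one of these kinds, the inequality for $f'$ follows from that for $f$. Otherwise the unary terms provide slack at least $K$, which suffices. So $f'$ has the fractional polymorphism $\mu_H$, and the first case applies. ∎

The same argument shows that, under rETH, the minimum of the sums in Theorem 6 cannot be approximated in polynomial time with additive error below $\gamma q/2$. These sums have integer values of magnitude $O(N)$, which gives the following consequence.

**Corollary 1.** *Under rETH, $\alpha$-submodular functions with $k\ge3$ cannot be minimized in polynomial or pseudo-polynomial time in the value-oracle model.*

### 3.3. Proof of Theorem 6

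The function $f$ will charge for every nonzero label and will reward agreement with local pieces of an encoded solution. The rewards begin at 45% agreement. Since this is below one half, the encoded solution has negative value. Since it is above one third, a word over three labels can be rewarded on few pieces at once.

The main task is to show that, at each variable, almost all the reward goes to one label. This gives condition 2 of Proposition 1 for the sum, although the individual reward terms need not satisfy it.

#### From tests to functions

A *test system* consists of a set $V$ of variables, a set $J$ of slots, and a finite family $\mathcal T$ of tests. A test $T$ specifies a map $\sigma_T:J\to V$ and a set $\mathcal C_T\subseteq\{1,2,3\}^J$ of words. All words $w$ have the same weight $\Lambda=\sum_{j\in J}\alpha_{w_j}$.

For $x\in D^V$, let
$$\mathrm{agr}_T(x,w)=\sum_{j:\ x_{\sigma_T(j)}=w_j}\alpha_{w_j}.$$
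Say that $w$ is *close to $x$ at $T$* if $\mathrm{agr}_T(x,w)>0.45\Lambda$. Define
$$f(x)=\sum_{T\in\mathcal T}\Bigl(52\sum_{j\in J}\alpha_{x_{\sigma_T(j)}}-\sum_{w\in\mathcal C_T}\max\{0,\ 100\,\mathrm{agr}_T(x,w)-45\Lambda\}\Bigr).\tag{2}$$

The system is *sound for* $z\in D^V$ if the following holds for every $x\in D^V$, every variable $v$, and every slot $j$. Among the tests with $\sigma_T(j)=v$, if there are any, the average number of words in $\mathcal C_T\setminus\{z\circ\sigma_T\}$ that are close to $x$ at $T$ is at most $1/50$.

**Lemma 1.** *If the system is sound for some $z$, then $f$ is $\alpha$-submodular. If it is sound for $z=0$, then $\min f=0$. If some $z$ has $z\circ\sigma_T\in\mathcal C_T$ for every $T$, then $f(z)\le-3\Lambda|\mathcal T|$.*

*Proof.* In an orthant, $\mathrm{agr}_T(\cdot,w)$ is a modular set function with nonnegative coefficients. A convex function of it is supermodular. Hence $f$ is submodular in every orthant.

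Let $d_v$ count the pairs $(T,j)$ with $\sigma_T(j)=v$. Change $x_v$ from $0$ to $a\ne0$. The maximum in (2) that belongs to $(T,w)$ can grow only if $w$ is close to $x[v\leftarrow a]$. In that case it grows by at most $100\alpha_a$ for each slot $j$ with $\sigma_T(j)=v$ and $w_j=a$.

The word $z\circ\sigma_T$ contributes only if $a=z_v$. Soundness, applied to $x[v\leftarrow a]$, bounds the contribution of all other words. Therefore
$$\frac{\Delta_{v,a}f(x)}{\alpha_a}\ge d_v\bigl(52-2-100\cdot\mathbf 1[a=z_v]\bigr).$$
At most one of two conflicting labels equals $z_v$, so condition 2 of Proposition 1 holds. If $z=0$, all these differences are nonnegative, and $\min f=f(0)=0$.

For the last assertion, each test contributes at most $52\Lambda-55\Lambda$ to $f(z)$. ∎

#### Encoding field elements by three labels

Take a set $\Omega$ with $\alpha_1\alpha_2\alpha_3/\alpha_a$ elements of colour $a$, for $a=1,2,3$. Let $\Pi=\Omega^{\mathbb F}$. For $\pi\in\Pi$ and $t\in\mathbb F$, write $\pi(t)$ for the colour of coordinate $t$.

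For uniform $\pi$, the labels $\pi(t)$ are independent, and $\Pr[\pi(t)=a]$ is proportional to $1/\alpha_a$. Put $\kappa=\mathbb E\,\alpha_{\pi(t)}$. For $X:\Pi\to D$, define
$$A_t(X)=\kappa^{-1}\,\mathbb E_\pi\bigl[\alpha_{\pi(t)}\mathbf 1[X(\pi)=\pi(t)]\bigr]\in[0,1].$$

**Lemma 2.** *There is an integer $\ell\ge1$, depending on $\alpha$ but not on $p$, such that for every $X$ at most $\ell$ elements $t$ have $A_t(X)\ge2/5$.*

*Proof.* The random variable $Y_{t,a}=\kappa^{-1}\alpha_a\mathbf 1[\pi(t)=a]$ has mean $1/3$. Its variance $\nu_a$ depends only on $\alpha$ and $a$. We have
$$A_t(X)\le\frac13+\sum_{a=1}^3\mathrm{Cov}\bigl(\mathbf 1[X=a],Y_{t,a}\bigr).$$
If $A_t(X)\ge2/5$, one of these covariances is at least $1/45$.

For fixed $a$, the $Y_{t,a}$ are independent. By Bessel's inequality, the sum over $t$ of the squared covariances is at most $\nu_a$. Take $\ell=\lceil45^2(\nu_1+\nu_2+\nu_3)\rceil$. ∎

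#### Local and global polynomials

Fix $\ell$ as above, and put $\delta=1/13$ and $L=\lceil4\ell/\delta\rceil$. In the next two lemmas, all polynomials have degree at most a fixed $d\ge1$.

Suppose that each point $y$ of a vector space over $\mathbb F$ has a list $S_y\subseteq\mathbb F$ of size at most $\ell$. The *score* of a polynomial $P$ is $\Pr_y[P(y)\in S_y]$.

**Lemma 3.** *If $p>dL^2$, fewer than $L$ polynomials have score at least $\delta/2$.*

*Proof.* Suppose that $L$ polynomials do. At a point $y$, the number of them with value in $S_y$ is at most $\ell$ plus the number of pairs that agree at $y$. Averaging gives
$$2\ell\le L\delta/2\le\ell+L^2d/(2p)<\ell+1/2,$$
a contradiction. ∎

The next lemma is a low-error low-degree test of the kind developed in [3, 4, 17]. We need a field size independent of the dimension, and subspaces through prescribed points. We therefore give a proof, which combines the line decoder of [3, 20] with Theorem 4.

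**Lemma 4.** *Fix $d$ and $\eta>0$. For every sufficiently large prime $p$, the following holds for all $M$ and $s$.*

*Let lists $S_y$ of size at most $\ell$ be given on $E=\mathbb F^M$, and let $\mathcal L$ be the set of polynomials on $E$ with score at least $\delta/2$. Let $W=\mathbb F^s\times\mathbb F^6$. Let $\varphi:W\to E$ be a linear map that is fixed on the first factor and uniformly random on the second.*

*With probability at least $1-\eta$, every polynomial on $W$ with score at least $\delta$ for the lists $S_{\varphi(u)}$ equals $P\circ\varphi$ for some $P\in\mathcal L$.*

*Proof.* Put $\theta=\min\{\delta/2,\ 1/(4(d+3)^3)\}$.

For $o,y\in E$, let $\mathcal L(o,y)$ consist of the univariate polynomials with score at least $\delta/2$ for the lists $S_{o+\lambda(y-o)}$, $\lambda\in\mathbb F$. It has fewer than $L$ members, by Lemma 3.

For $v\in\mathbb F$, define $g_{o,v}:E\to\mathbb F$ as follows. If exactly one member of $\mathcal L(o,y)$ has value $v$ at $0$, let $g_{o,v}(y)$ be its value at $1$. Otherwise let $g_{o,v}(y)=0$. Fix a polynomial $P_{o,v}$ nearest to $g_{o,v}$. None of these objects depends on $\varphi$.

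*Step 1: most base points are typical.* Associate with $(o,v)$ the indicators of three events on pairs $(y,y')\in E^2$:

- $g_{o,v}$ fails at $(y,y')$;
- $g_{o,v}(y)\ne P_{o,v}(y)$;
- $P_{o,v}(y)\in S_y$.

Call $u\in W$ *typical* if, for $o=\varphi(u)$ and every $v$, each of these indicators has an average over the pairs $(\varphi(t),\varphi(t'))$, $t,t'\in W$, within $\theta$ of its average over $E^2$.

Fix $u$ and condition on $\varphi(u)$. The quotient of $W$ by $(\mathbb F^s\times\{0\})+\mathbb Fu$ has dimension at least $5$. Four uniform vectors of $W$ are dependent in this quotient with probability at most $(1+p+p^2+p^3)/p^5\le2/p^2$. Whenever they are independent there, their images under $\varphi$ are independent and uniform.

Thus each of the $3p$ averages has mean squared deviation at most $2/p^2$. The point $u$ is atypical with probability at most $6/(p\theta^2)$. By Markov's inequality, with probability at least $1-12/(p\theta^2)\ge1-\eta$, at least half of the points are typical. Fix such a $\varphi$.

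*Step 2: decoding recovers a local polynomial.* Let $Q$ be a polynomial on $W$ with score at least $\delta$. Choose $u,t\in W$ independently and uniformly.

The points $u+\lambda(t-u)$ are uniform and pairwise independent. By Chebyshev's inequality, the polynomial $\lambda\mapsto Q(u+\lambda(t-u))$ belongs to $\mathcal L(\varphi(u),\varphi(t))$ except with probability $1/(p\delta^2)$.

Two distinct members of this list agree at $0$ with probability at most $dL^2/p$. Indeed, shifting both $u$ and $t$ by $\lambda_0(t-u)$ preserves their distribution and shifts the argument of each member by $\lambda_0$. For any fixed list, there are at most $dL^2$ values $\lambda_0$ at which two members agree.

Outside these two events,
$$g_{\varphi(u),Q(u)}(\varphi(t))=Q(t).$$
For large $p$, the total error probability is below $\theta/2$. So for more than half of the points $u$, this equality fails for at most a fraction $\theta$ of the points $t$. Choose such a $u$ that is also typical, and write $g=g_{\varphi(u),Q(u)}$ and $P=P_{\varphi(u),Q(u)}$.

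*Step 3: the decoded function is close to a global polynomial.* The function $g\circ\varphi$ differs from $Q$ on at most a fraction $\theta$ of $W$. It therefore fails on at most a fraction $(d+2)\theta$ of all pairs. By typicality, $g$ fails on at most a fraction $(d+3)\theta$ of all pairs.

By Theorem 4, $g$ and $P$ differ on at most a fraction $2(d+3)\theta$ of $E$. Using typicality again, $Q$ and $P\circ\varphi$ differ on at most a fraction $(2d+8)\theta<1/2$ of $W$. Hence $Q=P\circ\varphi$.

Finally, typicality shows that $P$ has score at least $\delta-\theta\ge\delta/2$. ∎

#### Encoding a circuit by a polynomial

The following construction is a $d$-linear variant of the quadratic-equation verifier of [2].

**Lemma 5.** *Fix $d\ge1$ and a prime $p>10d$. From a circuit of size $n$ one can construct a space $E=\mathbb F^M$, with $M=O(n^{5/d})$, and a randomized check. The check uses $O(M)$ uniform field elements, runs in time polynomial in $n$, and nonadaptively reads $3d+8$ values of a function on $E$.*

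*Among polynomials of degree at most $d$, those that always pass correspond bijectively to the satisfying assignments. Every other polynomial of degree at most $d$ passes with probability at most $1/2$.*

*Proof.* Let $m=\lceil(n+1)^{1/d}\rceil$ and $I=\{1,\dots,m\}^d$. Introduce unknowns $\xi_a$, $a\in I$. Reserve $\xi_{\mathbf 1}$ for the constant $1$, where $\mathbf 1=(1,\dots,1)$. Assign the other unknowns to the inputs, the gates, and padding.

Impose the following equations:

- $\xi_a^2=\xi_a\xi_{\mathbf 1}$ for an input $a$;
- $\xi_a\xi_{\mathbf 1}=\xi_{\mathbf 1}^2-\xi_b\xi_{b'}$ for a gate $a$ with arguments $b,b'$;
- $\xi_a\xi_{\mathbf 1}=0$ for padding;
- $\xi_a\xi_{\mathbf 1}=\xi_{\mathbf 1}^2$ for the output $a$.

The satisfying assignments correspond bijectively to the solutions over $\mathbb F$ of the resulting system, which has the form
$$\xi_{\mathbf 1}=1,\qquad\sum_{a,b\in I}C_{jab}\,\xi_a\xi_b=0\quad(j\in I).\tag{3}$$

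For $s=(s_1,\dots,s_d)\in(\mathbb F^m)^d$ and $a\in I$, write $s^a=\prod_l s_l(a_l)$. Put
$$C(\rho,\sigma,\tau)=\sum_{j,a,b\in I}C_{jab}\,\rho^j\sigma^a\tau^b.$$

Let $U=\mathbb F^m\oplus(\mathbb F^m)^{\otimes5}$ and $E=U^d$. For $y\in E$, let $y'$ and $y''$ be its componentwise projections onto the two summands. Let $\mathbf e_i$ be the unit vectors of $\mathbb F^m$, and put $\iota=\sum_i\mathbf e_i\otimes\mathbf e_i$. Consider these identities for a polynomial $P$ on $E$:

1. $P(\dots,y_l+\lambda\tilde y_l,\dots)=P(\dots,y_l,\dots)+\lambda P(\dots,\tilde y_l,\dots)$, for each $l\le d$;
2. $P(y)=P(y')+P(y'')$;
3. $P(\mathbf e_1,\dots,\mathbf e_1)=1$;
4. $P\bigl((\rho_l\otimes\sigma_l\otimes s_l\otimes\tau_l\otimes t_l)_{l\le d}\bigr)=C(\rho,\sigma,\tau)P(s)P(t)$;
5. $P\bigl((\rho_l\otimes\iota\otimes\iota)_{l\le d}\bigr)=0$.

Here $\rho,\sigma,\tau,s,t$ range over $(\mathbb F^m)^d$. The check evaluates every identity at uniformly random parameters, reading $3d+8$ values in total.

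If $\deg P\le d$, the two sides of each identity have degree at most $5d<p/2$ in the parameters. So an identity that is violated somewhere is violated with probability at least $1/2$.

Suppose that all the identities hold. By 1, $P$ is $d$-linear. Its restriction to $(\mathbb F^m)^d$ is therefore $\sum_a\xi_as^a$ for a unique $\xi$. Since pure tensors span, identities 4 and 2 determine $P$ from $\xi$. Identity 3 says that $\xi_{\mathbf 1}=1$. Expanding $\iota\otimes\iota$ and using 4, the left side of 5 becomes
$$\sum_{j}\rho^j\sum_{a,b}C_{jab}\,\xi_a\xi_b.$$
Thus $\xi$ solves (3).

Conversely, let $\xi$ solve (3), and put $A(s)=\sum_a\xi_as^a$. The product $C(\rho,\sigma,\tau)A(s)A(t)$ is linear in each of its $5d$ vector arguments. It therefore defines a $d$-linear form $B$ on $((\mathbb F^m)^{\otimes5})^d$. The polynomial $P(y)=A(y')+B(y'')$ satisfies all five identities. ∎

#### The reduction

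We can now prove Theorem 6. Choose constants in the following order:

- $d=\lceil5/\varepsilon\rceil$ and $\eta=1/(100L)$;
- an integer $h$ with $L^22^{-h}\le1/100$, and $s=h(3d+8)$;
- a prime $p$ large enough for Lemmas 3–5.

This order is legitimate because $\ell$, and hence $L$, does not depend on $p$.

Let $E$ be given by Lemma 5. The variables and slots are
$$V=E\times\Pi,\qquad J=\bigl(\mathbb F^s\times(\mathbb F^7\setminus\{0\})\bigr)\times\Pi.$$
In particular, $|J|$ is a constant.

There is one test $T=(\omega,R)$ for each outcome $\omega$ of $h$ independent runs of the check and each $R\in E^7$. Let $\varphi_T:\mathbb F^{s+7}\to E$ be the linear map that sends the first $s$ unit vectors to the points read by these runs, and the last seven to the entries of $R$. Set
$$\sigma_T(u,\pi)=(\varphi_T(u),\pi).$$

Call a polynomial $Q$ on $\mathbb F^{s+7}$ *admissible at $T$* if it has degree at most $d$ and its values at the first $s$ unit vectors pass all $h$ runs. Let $\mathcal C_T$ consist of the words
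$$w^Q=\bigl(\pi(Q(u))\bigr)_{(u,\pi)\in J}$$
of the admissible polynomials. Every such word has weight $\Lambda=\kappa|J|$. For a polynomial $P$ on $E$ of degree at most $d$, the composition $P\circ\varphi_T$ is admissible exactly when $P$ passes the runs $\omega$.

Output the function (2). Its terms come from a fixed finite language, consisting of one unary function and one $|J|$-ary function for each word of weight $\Lambda$. There are $2^{O(M)}=2^{O(n^\varepsilon)}$ tests, and the function can be written down in time of the same order.

*Completeness.* If the circuit is satisfiable, take a polynomial $P^*$ that always passes, and put
$$z_{(y,\pi)}=\pi(P^*(y)).\tag{4}$$
Then $z\circ\sigma_T=w^{P^*\circ\varphi_T}\in\mathcal C_T$ for every $T$. Lemma 1 gives $f(z)\le-3\Lambda|\mathcal T|$. There are at most $(|J|+3^{|J|})|\mathcal T|$ terms, so (c) follows.

*Soundness.* Suppose that the circuit has at most one satisfying assignment. Define $z$ by (4) if it has one, and put $z=0$ otherwise. By Lemma 1, both (a) and (b) follow if the system is sound for $z$.

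Fix $x\in D^V$. For $y\in E$, let
$$S_y=\{t\in\mathbb F:\ A_t(x_{(y,\cdot)})\ge2/5\}.$$
These lists have size at most $\ell$, by Lemma 2. Let $\mathcal L$ be the set of polynomials on $E$ of degree at most $d$ and score at least $\delta/2$. It depends only on $x$, and $|\mathcal L|<L$.

Suppose that $w^Q$ is close to $x$ at $T$. Then $A_{Q(u)}(x_{(\varphi_T(u),\cdot)})$ has average greater than $0.45$ over $u\in\mathbb F^s\times(\mathbb F^7\setminus\{0\})$. It is at most $1$, so it is at least $0.4$ for more than a fraction $1/12$ of these points. Hence $Q$ has score at least $(1-p^{-7})/12\ge\delta$ for the lists $S_{\varphi_T(u)}$. By Lemma 3, every test has fewer than $L$ close words.

Now fix a slot $(u^*,\pi)$ and a variable $(y^*,\pi)$. Choose $T$ uniformly subject to $\varphi_T(u^*)=y^*$. One of the last seven coordinates of $u^*$ is nonzero. The corresponding entry of $R$ is uniquely determined by this condition, by $\omega$, and by the other six entries. Thus $\omega$ and those six entries remain independent and uniform.

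Given $\omega$, the map $\varphi_T$ is fixed on the span of $u^*$ and the first $s$ unit vectors. It is uniform on a six-dimensional complement. Lemma 4 applies after a change of basis. Except with probability $\eta$, every close word therefore comes from $P\circ\varphi_T$ for some $P\in\mathcal L$.

By Lemma 5, except with probability $L2^{-h}$, every member of $\mathcal L$ that passes the runs $\omega$ encodes a satisfying assignment. Outside these two exceptional events, the only possible close word in $\mathcal C_T$ is $z\circ\sigma_T$. The expected number of other close words is consequently at most
$$L(\eta+L2^{-h})\le1/50.$$
The system is sound for $z$, and Theorem 6 is proved. ∎

### 3.4. Binary terms versus larger terms

The reduction uses the fact that condition 2 of Proposition 1 can hold for a reason that involves many terms at once. With binary terms, the worst case of that condition can be computed one neighbour at a time. This is enough for linear programming.

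**Theorem 7.** *For every $k$ and $\alpha$, the problem $\mathrm{Min}(\mu_\alpha,2)$ is solvable in polynomial time by linear programming.*

*Proof.* Collect terms and discard a constant, so that
$$f(x)=\sum_i u_i(x_i)+\sum_{i<j}w_{ij}(x_i,x_j),$$
where each term vanishes if any of its arguments is $0$. Write $w_{ji}(b,a)=w_{ij}(a,b)$.

The basic linear program chooses distributions $p_i$ on $D$, and distributions $p_{ij}$ on $D^2$ with marginals $p_i,p_j$. It minimizes the sum of the expected values of the terms. Its optimum is at most $\min f$. We prove the reverse inequality.

Condition 1 of Proposition 1 gives $w_{ij}\le0$. For conflicting $a,b$, put $\chi(a,b)=\min\{\alpha_a,\alpha_b\}$ and
$$m_{ij}(a,b)=\min_{c\in D}\bigl(w_{ij}(a,c)/\alpha_a+w_{ij}(b,c)/\alpha_b\bigr).$$
Set both quantities to zero for other pairs. The minima for different $j$ can be attained simultaneously, so condition 2 gives
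$$u_i(a)/\alpha_a+u_i(b)/\alpha_b+\sum_{j\ne i}m_{ij}(a,b)\ge0\tag{5}$$
for conflicting $a,b$.

Let $\partial g(x,y)$ denote the right side of (1) minus its left side, for a function $g$. If $g$ is unary and $g(0)=0$, then $\partial g(a,b)$ is zero without a conflict. With a conflict, it equals $\chi(a,b)(g(a)/\alpha_a+g(b)/\alpha_b)$. Thus (5) yields
$$\partial u_i(x_i,y_i)\ge-\chi(x_i,y_i)\sum_{j\ne i}m_{ij}(x_i,y_i).\tag{6}$$

Next restrict $w_{ij}$ to $\{0,x_i,y_i\}\times\{0,x_j,y_j\}$. Subtract the unary function $a\mapsto\alpha_am_{ij}(x_i,y_i)/2$ in the first coordinate, and its analogue in the second. The result satisfies both conditions of Proposition 1. Hence
$$\partial w_{ij}(x,y)\ge\chi(x_i,y_i)m_{ij}(x_i,y_i)+\chi(x_j,y_j)m_{ji}(x_j,y_j).\tag{7}$$

Given a feasible solution, replace each local distribution by the law of $F(x,y)$, where $F\sim\mu_\alpha$ and $x,y$ are independent samples from that distribution. The new solution is feasible. Its cost is no larger, because the expectations of the right sides of (6) and (7) sum to zero.

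Among optimal solutions, choose one minimizing $\sum_i\mathbb E_{a\sim p_i}\alpha_a$. The replacement strictly decreases this quantity if some $p_i$ gives positive mass to conflicting labels. So each $p_i$ is supported on a set $\{0,a_i\}$ with $a_i\ne0$.

Choose $\tau\in(0,1)$ uniformly. Set $x_i=a_i$ if $\tau<p_i(a_i)$, and $x_i=0$ otherwise. We have $p_{ij}(a_i,a_j)\le\min\{p_i(a_i),p_j(a_j)\}$ and $w_{ij}\le0$. The expected value of $f(x)$ is therefore at most the optimum of the linear program. ∎

## 4. Conclusion and discussion

Assuming rETH, Theorem 1 really needs its hypothesis on the individual terms. A binary symmetric fractional polymorphism of the objective does not make minimization polynomial, even when the objective is written out with constant arity. Within the skew family, the change occurs between the three-valued classes of [12] and their four-valued analogues, whatever the rational skew. In the hard instances every term is submodular in every orthant. Only the one-variable inequality of Proposition 1 is enforced globally.

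Two gaps remain. Binary terms are tractable, while the arity in Theorem 6 is enormous, and the cases in between are open. Also, our reduction takes subexponential time rather than polynomial time. Its size comes from encoding a witness by a polynomial of constant degree over a fixed field.

**Problem 1.** *Is there a constant $r$ for which minimizing a $3$-submodular sum of $r$-ary terms is NP-hard under randomized polynomial-time reductions?*
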